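# Overlapping Actuator Clusters: a min-max formula for fault identification with two or more control allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many control allocations are needed to identify common mode faults when the actuator clusters overlap and every allocation must nominally deliver the commanded effect. The faults are constant and enter the actuator efficiencies linearly, and the residuals are noise-free. For $N\ge2$ allocations, the number of identifiable fault parameters is given by a min-max formula over groupings of the actuators. The formula holds for every actuator geometry and every family of clusters, and for rational data it can be evaluated in deterministic polynomial time. It can fail for $N=1$. The result is illustrated on a marine vessel.

## 1 Introduction

An overactuated system can produce the same generalized force with many different inputs. A healthy plant does not notice a switch between two such inputs, but a faulty plant may, so the allocator can serve as a diagnostic instrument. Null-space excitation has been used for identification in flight control [2], and active changes of the allocation law have been shown to increase the number of isolable faults [3]. Cristofaro and Johansen [1] consider common mode faults, which affect a whole cluster of actuators sharing an auxiliary system. They fix the input ratios within each cluster, read the fault directions with unknown input observers, and propose periodic switching when the redundancy is insufficient. Their clusters are disjoint. Overlaps are mentioned as an extension, and the number of switches is not discussed.

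We ask how many allocations are needed when the clusters overlap. There is a simple obstruction. Take some disjoint groups of actuators, and suppose that $a$ independent fault patterns act uniformly on each group and nowhere else. Suppose also that the commands confine the net effects of the groups to a space of dimension $b$. Then at least $a/b$ allocations are required.

Our main result is that, for constant linear faults and exact residuals, **this is the only obstruction as soon as two allocations are allowed**. With one allocation a further obstruction appears, already for six actuators. We also treat faults that compound multiplicatively, under a constant command.

The underlying problem is to find the largest rank in a certain space of matrices. Several related results are known.

- With individual faults and zero commands, the problem is equivalent to blind gain calibration [4]. Li, Lee and Bresler [5] found the optimal count for generic geometry.
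- For disjoint clusters our formula can be derived from Lovász's theorem on generic hyperplane sections [6] (see also [7], [8]). When the commands span the whole effect space, it follows from his theorem on spaces generated by rank-one matrices [9]. No novelty is claimed for these two cases.
- With zero commands and arbitrary integer fault patterns, the same matrices govern the generic consistency of vertically parametrized polynomial systems [10]. Checa and Kaihnsa [11] express their rank as a maximum over sequences of circuits, which certifies that the rank is large. For $N\ge2$ we obtain the matching certificate that it is small, together with a polynomial algorithm.

The first half of our proof adapts an idea used by Draisma, Rau and Yuen [12] for the dimension of amoebas: the span of a logarithmic fibre belongs to a countable family. Here the countability comes from a theorem of Ax [13]. The second half uses the algebra of diagonal matrices preserving a subspace, a device familiar from Kneser's theorem for codes [14].

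Section 2 describes the model. Section 3 derives the formula and its consequences, and Section 4 applies it to the vessel of [1].

## 2 Control allocation setup

As in [1], the plant is
$$\dot x=Ax+B\tau,\qquad y=Cx,\qquad \tau=G\Delta u,$$
where $B$ has full column rank, $G\in\mathbb R^{k\times m}$ has rank $k<m$, and the diagonal matrix $\Delta$ contains the actuator efficiencies. We take
$$\Delta=I-\operatorname{diag}(E\theta),\tag{1}$$
where $E\in\mathbb R^{m\times q}$ is known and $\theta\in\mathbb R^q$ is unknown and constant during the diagnosis. No sign restriction is placed on $\theta$.

For clusters $\mathcal A_1,\dots,\mathcal A_q\subseteq\{1,\dots,m\}$, the $h$-th column of $E$ is the indicator vector of $\mathcal A_h$. Thus an actuator in several faulty clusters suffers the sum of their losses. Except in Section 3.5, $E$ may be any real matrix.

**Definition 2.1.** A *test* for the commands $\tau^1,\dots,\tau^N$ is a sequence of allocations $\mathbf u=(u^1,\dots,u^N)$ with $Gu^j=\tau^j$, each held for a positive time.

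**Notation.** The entrywise product is written $\circ$. Quotients, exponentials and logarithms of vectors are also entrywise. The all-ones vector is $\mathbf 1$, and $\mathbf 1_J$ is the indicator vector of a set $J$. We put
$$\mathcal K=\ker G,\qquad \mathcal T=\operatorname{span}\{\tau^1,\dots,\tau^N\},\qquad \mathcal U=\{u:Gu\in\mathcal T\}.$$
The inclusion $\mathcal K\subseteq\mathcal U$ will be essential.

The tests form an affine space, and "almost every" refers to Lebesgue measure. A matrix depending polynomially on parameters attains its largest rank outside a proper algebraic subset. Input constraints $u\in\mathbb U$ therefore do not change the ranks computed below, provided each command is produced by some interior point of $\mathbb U$.

## 3 Fault detection and identification

### 3.1 Residuals and signatures

The error of the unknown input observer of [1] obeys
$$\dot e=Fe+RBG(\Delta-I)u.$$
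Assume that $e(0)=0$ and that the observer is tuned so that
$$RB=\hat S,\qquad F\hat S=\hat SM,\qquad C\hat S=[\mathbf e_1\ \cdots\ \mathbf e_k],$$
with $M$ diagonal and negative definite. This is always possible when $C=I$. The vector $\xi$ of the first $k$ entries of the residual $Ce$ then satisfies $\dot\xi=M\xi+G(\Delta-I)u$. If $u$ is held on $[t,t+T]$, then
$$\xi(t+T)-e^{MT}\xi(t)=M^{-1}(e^{MT}-I)\,G(\Delta-I)u .$$
Each allocation thus reveals $G(\Delta-I)u$. No other filter can reveal more, because the fault reaches the plant only through this vector.

Under (1) this vector is $-\Sigma(u)\theta$, where
$$\Sigma(u)=G\operatorname{diag}(u)E .$$
Let $\Sigma(\mathbf u)$ be obtained by stacking $\Sigma(u^1),\dots,\Sigma(u^N)$ vertically, and let $r_N$ be its largest rank over all tests. A test identifies every fault exactly when $\Sigma(\mathbf u)$ has rank $q$.

**Lemma 3.1.** *The number $r_N$ is the largest rank of $\Sigma(\mathbf u)$ over $\mathbf u\in\mathcal U^N$.*

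*Proof.* Every test lies in $\mathcal U^N$. Conversely, since $N\ge\dim\mathcal T$, we can choose a maximizer $\mathbf u\in\mathcal U^N$ for which the vectors $Gu^j$ span $\mathcal T$. The matrices $[Gu^1\cdots Gu^N]$ and $[\tau^1\cdots\tau^N]$ have the same column space, so they differ by an invertible right factor. Applying this factor to $\mathbf u$ gives a test and leaves $\ker\Sigma(\mathbf u)$ unchanged. ∎

### 3.2 Groupings of actuators

Let $\mathcal V_J$ be the span of the columns of $G$ indexed by $J$, and let $J^c$ be the complement of $J$. As $u$ ranges over $\mathcal U$, the net effect of the actuators in $J$ ranges over
$$G(\mathbf 1_J\circ\mathcal U)=\mathcal V_J\cap(\mathcal T+\mathcal V_{J^c}).$$

**Definition 3.1.** A *grouping* $\Pi$ is a possibly empty family of disjoint nonempty subsets of $\{1,\dots,m\}$. Set
$$\mathcal R_\Pi=\{\theta:\ E\theta\in\operatorname{span}\{\mathbf 1_J:J\in\Pi\}\},\qquad
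\mathcal Y_\Pi=\sum_{J\in\Pi}\mathcal V_J\cap(\mathcal T+\mathcal V_{J^c}),$$
and let $a(\Pi)=\dim\mathcal R_\Pi$ and $b(\Pi)=\dim\mathcal Y_\Pi$.

The groups need not be clusters or unions of clusters. Since $\Sigma(\mathbf u)$ maps $\mathcal R_\Pi$ into $\mathcal Y_\Pi^N$, every grouping gives
$$r_N\le q-a(\Pi)+N\,b(\Pi).\tag{2}$$
The next two subsections construct a grouping for which equality holds when $N\ge2$.

### 3.3 A critical subspace of faults

For a subspace $\mathcal R\subseteq\mathbb R^q$, put
$$\rho(\mathcal R)=\max_{u\in\mathcal U}\dim\Sigma(u)\mathcal R .$$
Restricting $\Sigma(\mathbf u)$ to $\mathcal R$ shows that
$$r_N\le q-\dim\mathcal R+N\rho(\mathcal R).\tag{3}$$
We call $\mathcal R$ *critical* if equality holds. To prove that a critical subspace exists, we use the following theorem.

**Ax's theorem** [13]. *Let $w_1,\dots,w_h\in\mathbb C[[s_1,\dots,s_d]]$ have no constant terms and be linearly independent over $\mathbb Q$. Then*
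$$\operatorname{trdeg}_{\mathbb C}\mathbb C(w_1,\dots,w_h,e^{w_1},\dots,e^{w_h})\ \ge\ h+\operatorname{rank}(\partial w_i/\partial s_j).$$

A subspace of $\mathbb R^n$ is called *rational* if it is spanned by rational vectors.

**Lemma 3.2.** *Let $\Lambda,\mathcal X\subseteq\mathbb R^n$ be subspaces and let $d=\dim(\Lambda\cap\mathcal X)$. Let $w(s)$ be a real analytic immersion of a ball around $0\in\mathbb R^d$ into $\Lambda$, with $w(0)=0$ and $e^{w(s)}-\mathbf 1\in\mathcal X$ for all $s$. Then the span of the vectors $w(s)$ equals $\Lambda\cap\mathcal H$ for some rational subspace $\mathcal H$.*

*Proof.* Let $\sigma$ be the dimension of this span. Let $\mathcal H$ be the subspace orthogonal to all integer vectors $\nu$ with $\nu^Tw(s)\equiv0$, and put $h=\dim\mathcal H$. The span is contained in $\Lambda\cap\mathcal H$.

A $\mathbb Q$-basis chosen among the components of $w$ has $h$ elements, and its Jacobian has rank $d$. The components of $w$ generate a field of transcendence degree at most $\sigma$. By Ax's theorem, the Zariski closure $Y\subseteq\mathbb C^n$ of the points $e^{w(s)}$ has dimension at least $h+d-\sigma$. It is irreducible, because analytic functions on a ball form an integral domain.

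The variety $Y$ contains $\mathbf 1$ and satisfies the affine equations of $\mathbf 1+\mathcal X$. For each $\nu$ as above it also satisfies
$$\prod_{\nu_i>0}z_i^{\nu_i}-\prod_{\nu_i<0}z_i^{-\nu_i}=0,$$
and the gradient of this polynomial at $\mathbf 1$ is $\nu$. Hence the Zariski tangent space of $Y$ at $\mathbf 1$ lies in the complexification of $\mathcal X\cap\mathcal H$. A tangent space has dimension at least $\dim Y$, so $\dim(\mathcal X\cap\mathcal H)\ge h+d-\sigma$. Intersecting inside $\mathcal H$ gives
$$d\ \ge\ \dim(\Lambda\cap\mathcal H)+\dim(\mathcal X\cap\mathcal H)-h\ \ge\ \dim(\Lambda\cap\mathcal H)+d-\sigma .$$
Thus $\sigma\ge\dim(\Lambda\cap\mathcal H)$, as required. ∎

The idea of the next proof is to let the faults in a subspace $\mathcal R$ change from one allocation to the next. We enlarge $\mathcal R$ for as long as this creates no new residual directions.

**Lemma 3.3.** *A critical subspace exists.*

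*Proof.* Delete the actuators whose input vanishes on all of $\mathcal U$. This changes neither $\Sigma$ nor the inclusion $\mathcal K\subseteq\mathcal U$, and full rank of $G$ will not be used. Next factor out $\ker E$, noting that the preimage of a critical subspace of the quotient is critical. We may thus regard the fault space as a $q$-dimensional subspace $\mathcal L\subseteq\mathbb R^m$, with $\Sigma(u)\lambda=G(u\circ\lambda)$. Almost every $\mathbf u\in\mathcal U^N$ now has no zero entry.

*Step 1: choice of $\mathcal R$ and $\mathbf u$.* For $\mathcal R\subseteq\mathcal L$ put
$$\Lambda(\mathcal R)=\{(\lambda,\dots,\lambda):\lambda\in\mathcal L\}+\mathcal R^N\subseteq\mathbb R^{mN}.$$
If $\mathbf u$ has no zero entry, the map $(\lambda^j)_j\mapsto(G(u^j\circ\lambda^j))_j$ on $\mathbb R^{mN}$ has kernel $\mathcal X(\mathbf u)=\mathcal K^N/\mathbf u$. Its rank on $\Lambda(\mathcal R)$ is
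$$c(\mathcal R,\mathbf u)=\dim\big(\Lambda(\mathcal R)+\mathcal X(\mathbf u)\big)-N\dim\mathcal K.\tag{4}$$
Let $c(\mathcal R)$ be the maximum of this rank over $\mathcal U^N$. By Lemma 3.1, $c(0)=r_N$.

Fix $\mathcal R$ of largest dimension with $c(\mathcal R)=r_N$, and write $\Lambda=\Lambda(\mathcal R)$. For a rational subspace $\mathcal H\subseteq\mathbb R^{mN}$, let $\mathcal R_{\mathcal H}\subseteq\mathcal L$ be spanned by $\mathcal R$ and the first blocks of the vectors in $\Lambda\cap\mathcal H$.

There are only countably many such $\mathcal H$. We can therefore fix $\mathbf u\in\mathcal U^N$, with no zero entry, such that
$$c(\mathcal R_{\mathcal H},\mathbf u)=c(\mathcal R_{\mathcal H})\ \text{ for all }\mathcal H,\qquad
\dim\Sigma(u^j)\mathcal R=\rho(\mathcal R)\ \text{ for all }j.\tag{5}$$
Taking $\mathcal H=0$ gives $c(\mathcal R,\mathbf u)=r_N$. Write $\mathcal X=\mathcal X(\mathbf u)$.

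*Step 2: a map of constant rank.* Near the origin of $\Lambda\times\mathcal X$ define
$$\Psi(w,z)=\log(\mathbf 1+z)-w .$$
The image of its differential at $(w,z)$ is
$$\Lambda+\mathcal X/(\mathbf 1+z)=\Lambda+\mathcal X(\mathbf u+\mathbf u\circ z).$$
Since $\mathbf u\circ z\in\mathcal K^N\subseteq\mathcal U^N$, the point $\mathbf u+\mathbf u\circ z$ stays in $\mathcal U^N$. The rank (4) is maximal at $\mathbf u$, so $\Psi$ has constant rank near the origin.

By the analytic constant rank theorem, the zero set of $\Psi$ is locally parametrized by $(w(s),e^{w(s)}-\mathbf 1)$, with $w$ as in Lemma 3.2. The image of $dw$ at $0$ is $\Lambda\cap\mathcal X$. Moreover, the local image of $\Psi$ is a manifold, whose tangent space at $0$ is the image of $d\Psi$ at every point of this zero set. Hence
$$\Lambda+e^{-w(s)}\circ\mathcal X=\Lambda+\mathcal X\qquad\text{for all }s.\tag{6}$$

*Step 3: maximality.* Let $P_j$ keep the $j$-th block of a vector in $\mathbb R^{mN}$ and set the other blocks to zero. Differentiating $e^{w(s)}-\mathbf 1\in\mathcal X$ gives
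$$\partial w/\partial s_i\in e^{-w(s)}\circ\mathcal X .$$
This subspace is a product of $N$ subspaces of $\mathbb R^m$, so each $P_j$ preserves it. By (6), $P_j\,\partial w/\partial s_i\in\Lambda+\mathcal X$, and integration gives $P_jw(s)\in\Lambda+\mathcal X$.

By Lemma 3.2, the vectors $w(s)$ span $\Lambda\cap\mathcal H$ for some rational $\mathcal H$. Thus $P_j(\Lambda\cap\mathcal H)\subseteq\Lambda+\mathcal X$ for every $j$. The blocks of a vector of $\Lambda$ agree modulo $\mathcal R$, and $\mathcal R^N\subseteq\Lambda$. It follows that
$$\mathcal R_{\mathcal H}^N\subseteq\Lambda+\mathcal X .$$
Now (4) and (5) give $c(\mathcal R_{\mathcal H})=c(\mathcal R,\mathbf u)=r_N$, and so $\mathcal R_{\mathcal H}=\mathcal R$ by maximality.

Consequently $w(s)\in\mathcal R^N$ for all $s$. Differentiating at $0$ yields $\Lambda\cap\mathcal X\subseteq\mathcal R^N$. Therefore
$$r_N=\dim\Lambda-\dim(\mathcal R^N\cap\mathcal X)=q-\dim\mathcal R+\sum_{j=1}^N\dim\Sigma(u^j)\mathcal R .$$
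By (5), $\mathcal R$ is critical. ∎

### 3.4 The number of allocations

A subspace $\mathcal R\subseteq\mathbb R^q$ defines a grouping $\Pi(\mathcal R)$ as follows. Discard the actuators whose row of $E$ vanishes on $\mathcal R$. Put two of the remaining actuators in the same group when their rows agree on $\mathcal R$. By construction, $\mathcal R\subseteq\mathcal R_{\Pi(\mathcal R)}$.

The next lemma is where the second allocation is needed.

**Lemma 3.4.** *If $N\ge2$ and $\mathcal R$ is critical, then $b(\Pi(\mathcal R))\le\rho(\mathcal R)$.*

*Proof.* Write $\rho=\rho(\mathcal R)$, and let $\mathbf u\in\mathcal U^N$ attain $r_N$. Then
$$\dim\Sigma(\mathbf u)\mathcal R\ge r_N-(q-\dim\mathcal R)=N\rho .$$
Each allocation contributes at most $\rho$, so $u=u^1$ and $v=u^2$ satisfy $\dim\Sigma(u,v)\mathcal R=2\rho$. This persists when $v$ is perturbed slightly in $\mathcal U$. For every such $v$,
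$$\Sigma(u,v)\mathcal R=\Sigma(u)\mathcal R\times\Sigma(v)\mathcal R,\tag{7}$$
and both factors have dimension $\rho$.

Adding the two components in (7) gives
$$\Sigma(u+v)\mathcal R=\Sigma(u)\mathcal R+\Sigma(v)\mathcal R .$$
The left side has dimension at most $\rho$. Hence $\Sigma(v)\mathcal R\subseteq\mathcal Y:=\Sigma(u)\mathcal R$ for all $v$ in a nonempty open subset of $\mathcal U$, and by linearity for all $v\in\mathcal U$. The subspace $\mathcal K'=\{z:Gz\in\mathcal Y\}$ therefore satisfies
$$(E\mathcal R)\circ\mathcal U\subseteq\mathcal K',\qquad \mathcal K'=\mathcal K+(E\mathcal R)\circ u.\tag{8}$$

Take $\theta\in\mathcal R\cap\ker\Sigma(u)$ and put $\lambda=E\theta$, so that $\lambda\circ u\in\mathcal K$. Using (8) and $\mathcal K\subseteq\mathcal U$, we get
$$\lambda\circ\mathcal K'=\lambda\circ\mathcal K+(E\mathcal R)\circ(\lambda\circ u)\subseteq\mathcal K' .$$
The same argument applies with $u^2$ in place of $u$, since $\Sigma(u^2)\mathcal R=\mathcal Y$. By (7), the kernels of $\Sigma(u^1)$ and $\Sigma(u^2)$ in $\mathcal R$ together span $\mathcal R$. Thus $\lambda\circ\mathcal K'\subseteq\mathcal K'$ for every $\lambda\in E\mathcal R$.

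Choose $\lambda\in E\mathcal R$ taking distinct nonzero values on the groups of $\Pi(\mathcal R)$. By interpolation, the indicator $\mathbf 1_J$ of each group is a polynomial in $\lambda$ without constant term. The first relation in (8) and the invariance just proved give $\mathbf 1_J\circ\mathcal U\subseteq\mathcal K'$. Hence $\mathcal Y_{\Pi(\mathcal R)}\subseteq\mathcal Y$. ∎

These lemmas yield the main result.

**Theorem 3.1.** *Consider the fault model (1), with any real matrix $E$ and any commands $\tau^1,\dots,\tau^N$. If $N\ge2$, then*
$$r_N=\min_\Pi\ \{\,q-a(\Pi)+N\,b(\Pi)\,\},\tag{9}$$
*and almost every test attains this rank. In particular, a test identifying every fault exists if and only if $a(\Pi)\le N\,b(\Pi)$ for every grouping $\Pi$.*

*If $G$, $E$ and the commands are rational, then $r_N$ and a minimizing grouping can be computed in deterministic polynomial time.*

*Proof.* Take a critical subspace $\mathcal R$ and put $\Pi=\Pi(\mathcal R)$. Then $a(\Pi)\ge\dim\mathcal R$, and $b(\Pi)\le\rho(\mathcal R)$ by Lemma 3.4. So equality holds in (2), which proves (9).

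For the algorithm, let $\mathcal Y(\mathcal R)=\sum_{u\in\mathcal U}\Sigma(u)\mathcal R$ and
$$f(\mathcal R)=q-\dim\mathcal R+N\dim\mathcal Y(\mathcal R).$$
This is at least the right side of (3). Since $\mathcal Y(\mathcal R_\Pi)\subseteq\mathcal Y_\Pi$, formula (9) shows that $\min f=r_N$. Every minimizer of $f$ is therefore critical and gives a minimizing grouping.

Ivanyos, Qiao and Subrahmanyam [15] proved the following. Given a rational basis of a space $\mathcal M$ of square matrices, a subspace maximizing $\dim\mathcal R-\dim\sum_{X\in\mathcal M}X\mathcal R$ can be found in deterministic polynomial time. Rectangular matrices are covered by padding with zeros. For $\mathcal M=\{\Sigma(\mathbf u):\mathbf u\in\mathcal U^N\}$, the sum is $\mathcal Y(\mathcal R)^N$, so their algorithm minimizes $f$. ∎

Suppose now that a single command $\tau_c$ is held throughout the test. Let $N^*$ be the least length of a test identifying every fault, and define
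$$\gamma=\max_{\Pi:\ a(\Pi)>0}\ \frac{a(\Pi)}{b(\Pi)}\ \in(0,\infty].$$

**Corollary 3.1.** *Under (1) and a constant command:*

1. *If $\gamma>1$, then $N^*=\lceil\gamma\rceil$, where $\gamma=\infty$ means that no test suffices. If $\gamma\le1$, then $N^*\in\{1,2\}$.*
2. *Choosing each allocation from the earlier residuals does not reduce the worst-case number of allocations.*
3. *Let $\gamma_s$ be the largest value of $\gamma$ over submatrices formed by at most $2s$ columns of $E$. For $N\ge2$, a fixed test distinguishing all faults with at most $s$ nonzero entries exists if and only if $N\ge\gamma_s$.*

*Proof.* Part 1 follows from (2) and Theorem 3.1.

For part 2, run an adaptive rule with $\theta=0$. If it stops after fewer than $N^*$ allocations, the resulting matrix $\Sigma(\mathbf u)$ has a nonzero kernel vector. That fault produces the same residuals, and hence the same decisions.

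For part 3, the requirement is that every set of at most $2s$ columns of $\Sigma(\mathbf u)$ be independent. Apply the theorem to each set. Almost every test is optimal for all of these finitely many sets at once. ∎

**Remark 3.1 (one allocation).** The hypothesis $N\ge2$ cannot be dropped. Let $\tau_c=0$ and
$$G=\begin{bmatrix}1&0&0&1&0&-1\\0&1&0&-1&1&0\\0&0&1&0&-1&1\end{bmatrix},$$
with clusters $\{1,4,6\}$, $\{2,4,5\}$ and $\{3,5,6\}$. On $\ker G$ the inputs $u_4,u_5,u_6$ are free, and
$$\Sigma(u)=\begin{bmatrix}0&u_4&-u_6\\-u_4&0&u_5\\u_6&-u_5&0\end{bmatrix}.$$
This is the classical singular space of skew-symmetric matrices [9], so $r_1=2$.

However, for $\theta\ne0$ the vectors $\Sigma(u)\theta$ fill $\theta^\perp$. Hence $b(\Pi)\ge2$ if $a(\Pi)=1$, and $b(\Pi)=3$ if $a(\Pi)\ge2$. For $N=1$ the right side of (9) is therefore $3$. Here $\gamma=1$ and $N^*=2$.

In general, when $\gamma\le1$, the rank at a random allocation decides almost surely between $N^*=1$ and $N^*=2$. We give no min-max criterion for this remaining case.

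**Remark 3.2 (access to the whole null space).** Let $\mathcal U$ be replaced by a subspace that need not contain $\ker G$. Then every linear space of $k\times q$ matrices occurs as $\{\Sigma(u):u\in\mathcal U\}$. To see this, use one actuator for each entry $(i,h)$, with effect $\mathbf e_i$ and cluster $h$. The structure behind (9) thus comes from the freedom to use all of the input redundancy.

### 3.5 Compounding faults

An actuator's efficiency may instead be the product of the efficiencies $d_h>0$ of its clusters. With $d_h=e^{-\theta_h}$, this gives
$$\Delta=\operatorname{diag}(e^{-E\theta}),\tag{10}$$
whose linearization is (1). Call $\theta\in\mathbb R^q$ *invisible* for a test if $G\Delta u^j=Gu^j$ for all $j$.

**Proposition 3.1.** *Consider (10) with an integer matrix $E$, a constant command and $N\ge2$.*

1. *If $N<\gamma$, then for almost every test of length $N$ the invisible faults near $0$ form a manifold of dimension $q-r_N>0$.*
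2. *If $N\ge\gamma$, then almost every test of length $N$ distinguishes all faults in some neighbourhood of $0$. Moreover, almost every test of length $N+1$ has no nonzero invisible fault of any size.*

*Proof.* Let $\mathcal P$ be the space of tests of length $N$. On $\mathbb R^q\times\mathcal P$ define $\Phi(\theta,\mathbf v)=(e^{E\theta}\circ v^j)_j$. A fault $\theta$ is invisible for $\mathbf u$ exactly when $\Phi(\theta,\mathbf v)=\mathbf u$ for some $\mathbf v\in\mathcal P$. The kernel of $d\Phi$ at $(\theta,\mathbf v)$ projects isomorphically onto $\ker\Sigma(\mathbf v)$. Part 1 follows from the constant rank theorem.

Now let $N\ge\gamma$. The set $\mathcal P_0$ of tests of rank less than $q$ is a proper algebraic subset of $\mathcal P$. The Jacobian of the data $(G\Delta u^j)_j$ with respect to $\theta$ is $-\Sigma(\mathbf v)$, where $v^j=e^{-E\theta}\circ u^j$. At $\theta=0$ this gives the local assertion.

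For the global assertion, put
$$\mathcal P_1=(\mathcal P\setminus\mathcal P_0)\cap\Phi(\mathbb R^q\times\mathcal P_0).$$
In the variables $d_h$ these sets and the map $\Phi$ are semialgebraic. We have $\Phi(\mathbb R^q\times\mathcal P_1)\subseteq\Phi(\mathbb R^q\times\mathcal P_0)$, and $\Phi$ is an immersion at each point of $\mathbb R^q\times\mathcal P_1$. Hence $\dim\mathcal P_1\le\dim\mathcal P_0$, and $\mathcal P_1$ has measure zero. If $\mathbf u\notin\mathcal P_0\cup\mathcal P_1$, the Jacobian is injective at every invisible fault. These faults are then isolated, and so countable.

Suppose that $\theta$ is invisible for every allocation of $\tau_c$. These allocations span $\mathcal U$, so $\mu=e^{-E\theta}-\mathbf 1$ satisfies $\mu\circ\mathcal U\subseteq\mathcal K\subseteq\mathcal U$. By interpolation, $E\theta$ is a polynomial in $\mu$ without constant term. Thus $\Sigma(u)\theta=0$ for all $u\in\mathcal U$, and $r_N=q$ forces $\theta=0$.

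Each of the countably many nonzero invisible faults is therefore exposed by every further allocation outside a proper affine subspace. Fubini's theorem completes the proof. ∎

## 4 Case study: marine vessel with overlapping clusters

The vessel of [1] has three azimuth thrusters $T_1,T_2,T_3$, with inputs $(u_1,u_2)$, $(u_3,u_4)$, $(u_5,u_6)$, and two tunnel thrusters $T_4,T_5$, with inputs $u_7,u_8$. Its surge, sway and yaw effects are given by
$$G=\begin{bmatrix}1&0&1&0&1&0&0&0\\0&1&0&1&0&1&1&1\\-5.91&-19.1&5.91&-19.1&0&18.5&30&35\end{bmatrix}.$$
We use model (1) with six clusters. The first two are the auxiliary systems of [1], with $T_3$ connected to the first. The last two are added for illustration.

| Cluster | Inputs | Fault |
|---|---|---|
| $\mathcal A_1$ | 1, 2, 5, 6, 7 | auxiliaries of $T_1,T_3,T_4$ |
| $\mathcal A_2$ | 3, 4, 8 | auxiliaries of $T_2,T_5$ |
| $\mathcal A_3$ | 7 | thruster $T_4$ |
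| $\mathcal A_4$ | 8 | thruster $T_5$ |
| $\mathcal A_5$ | 2, 4 | transverse loss in $T_1,T_2$ |
| $\mathcal A_6$ | 2, 4, 6, 7, 8 | transverse loss in all thrusters |

The matrix $E$ has rank six, and its image consists of the vectors $\lambda$ with
$$\lambda_1=\lambda_5,\qquad \lambda_2-\lambda_4=\lambda_1-\lambda_3.\tag{11}$$
There are six unknowns and three equations per allocation, which suggests $N^*=2$. The true value depends on the command.

We use two vectors of $\ker G$:
$$n_1=(0,\,5.91,\,37.6,\,0,\,-37.6,\,-5.91,\,0,\,0),\qquad n_2=(-5,\,0,\,0,\,0,\,5,\,0,\,5.91,\,-5.91).$$
Direct computation gives
$$G(\lambda\circ n_1)=0\iff\lambda_2=\lambda_3=\lambda_5=\lambda_6,$$
$$G(\lambda\circ n_2)=0\iff\lambda_1=\lambda_5=\lambda_7=\lambda_8.$$
Together with (11), these two conditions force $\lambda$ to be a multiple of $\mathbf 1$.

#### Sway and yaw commands

Let $\tau_c\ne0$ have no surge component. Take the grouping formed by $\{1,3,5\}$ and the five remaining singletons. The space $\mathcal R_\Pi$ is defined by $\theta_1=\theta_2$, so $a(\Pi)=5$. No group can produce a net surge force, so $b(\Pi)\le2$. Hence $\gamma\ge5/2$, and no pair of allocations identifies all faults.

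Three allocations suffice. Take $u^0$, $u^0+\varepsilon n_1$ and $u^0+\varepsilon n_2$, where $Gu^0=\tau_c$ and $\varepsilon\ne0$. Zero residuals force $\lambda=\lambda_1\mathbf 1$, and then $\lambda_1\tau_c=0$. Thus $N^*=3$.

#### Surge commands

Let $\tau_c=(\tau_x,0,0)$ with $\tau_x\ne0$. Use the two allocations $\tau_x\mathbf e_5+\varepsilon n_1$ and $\tau_x\mathbf e_5+\varepsilon n_2$, and suppose that both residuals vanish. Since $\lambda_1=\lambda_5$, the surge component of the second gives $\lambda_5=0$. It follows that $G(\lambda\circ n_1)=G(\lambda\circ n_2)=0$, and so $\lambda=0$. Thus $N^*=2$.

Splitting the clusters into disjoint pieces would give seven unknowns and require at least three allocations. Treating the overlaps directly therefore shortens the test.

#### Zero command

For $\tau_c=0$, the grouping with one group containing all eight inputs has $a(\Pi)=1$ and $b(\Pi)=0$. No test identifies all faults, because equal losses in the two auxiliary systems leave every residual at zero.
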